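# Uniform Causal Approximation with Finitely Many Latent States: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal generative models often replace unobserved confounders by variables with finitely many states. For continuous data, Zhang, Chen and Bareinboim (2026) justified this step in a three-variable diagram. They control mean effects, with an error integrated over treatments and no bound on the number of states. We determine, for every causal diagram, when finitely many states suffice to approximate the observational distribution and the interventional distributions *uniformly* over almost all treatment values. The criterion is that, under each intervention, variables with a common exogenous ancestor have nested sets of intervened ancestors. When it holds, a number of states polynomial in the inverse error suffices for every model, with no smoothness assumption. When it fails, some analytic model stays at constant distance from all finite-state models. If a fraction $\delta$ of interventions may be excluded, every diagram admits an approximation, counterfactuals included, at a cost logarithmic in $1/\delta$.

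## 1 Introduction

To reason about a confounded system, one can search over all causal models that fit the data. The search is much easier when the exogenous variables have finite domains, and for discrete observed variables this restriction loses nothing. With continuous treatments, however, one finite set of latent states must serve infinitely many interventions. The next example shows what can go wrong.

**Example 1.** Two treatments $X,X'\in(0,1)$ act on two outcomes that share an unobserved variable $U$, uniform on $(0,1)$:
$$Y\gets\tfrac12+\tfrac14\cos(2\pi U/X),\qquad Y'\gets\tfrac12+\tfrac14\cos(2\pi U/X').$$
Under $\mathrm{do}(X=1/i,X'=1/j)$, the covariance of the outcomes is $1/32$ if $i=j$ and zero otherwise. In a model with finitely many latent states, two of the doses $1/i$ give almost the same value of $Y$ in every state. No such model reproduces these covariances. Yet after adding the arrow $X\to Y'$, our results show that *every* model of the resulting diagram has a uniform finite-state approximation. ∎

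Finite exogenous domains go back to the canonical partitions of Balke and Pearl (1994). Exact representations for discrete observed variables were obtained by Rosset et al. (2018) for networks and by Zhang et al. (2022) for general diagrams. Fritz (2016) gave an approximate version. Newman (1991) and Uchibori et al. (2026) bound the shared randomness needed for approximate simulation. All these results concern finite observed alphabets, and their cardinality bounds grow with the alphabets.

For continuous variables, Tan et al. (2024) approximate Lipschitz causal models by neural models with continuous noise. Our starting point is the theorem of Zhang, Chen and Bareinboim (2026) that finite-state models are dense for the contextual bandit diagram. It controls the observational distribution weakly and the mean effect in $L_1$. Chen et al. (2026) approximate whole interventional distributions in a related fixed diagram. They assume continuous responses and again integrate the error over treatments. An integrated guarantee can fail on a small range of doses, which matters when the model is used to choose a dose.

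This paper makes three contributions.

1. We characterize the diagrams in which finite-state models approximate interventional distributions in $L_\infty$. In all of them, polynomially many states suffice, regardless of the mechanisms and of the dimension of the confounders.
2. When only a temporal order is known, as in the bandit diagram, we find the optimal order of the number of states.
3. We extend approximation by simple or continuous mechanisms to all diagrams and to counterfactual distributions, with explicit cardinalities.

All proofs are in Appendix A.

## 2 Approximating Interventions in Confounded Systems

We write $[d]=\{1,\dots,d\}$, and $x_T$ for the restriction of an assignment $x$ to a set of variables $T$.

**Structural Causal Models.** A diagram $\mathcal G$ is a directed acyclic graph on observed nodes $\mathbf V$ and $m$ exogenous nodes $\mathbf U$. Exogenous nodes have no parents, and each observed node has at least one exogenous parent. Private noise terms count as exogenous nodes. A structural causal model (SCM) gives the exogenous nodes independent distributions on standard Borel spaces. It makes each $V\in\mathbf V$ a Borel function of its parents, with values in $\mathbb R^{n_V}$. Put $D=\sum_Vn_V$.

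We identify $\mathbb R$ with $(0,1)$ through the logistic map. Let $\mathcal W$ be the 1-Wasserstein distance for the maximum norm on the resulting cube. It is at most one and metrizes weak convergence.

**Approximation Problem.** For $I\subseteq\mathbf V$ and a value $x$ of $I$, let $\mathbf V_x=(V_x)_{V\notin I}$ be the potential outcomes under $\mathrm{do}(x)$, and let $P_x$ be their joint distribution. Fix a nonempty family $\mathcal I$ of intervention targets that is closed under taking subsets. An example is the family of all subsets of the treatments. The target $\emptyset$ has a single value and gives the observational distribution.

Each $V$ carries a reference probability measure $\mu_V$, and $\mu_I$ is their product over $I$. The default is Lebesgue measure on the cube. Our positive results hold for any choice.

## 3 Canonical Partitioning in Arbitrary Causal Diagrams

**Definition 3.1.** A *$d$-state model* is an SCM with diagram $\mathcal G$ in which every exogenous variable is uniform on $[d]$. Its distributions are marked with a hat.

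**Definition 3.2 (Uniform Causal Approximation Property).** The pair $(\mathcal G,\mathcal I)$ has this property if, for every SCM and every $\epsilon>0$, there are $d<\infty$ and a $d$-state model with
$$\mathcal W(P_x,\widehat P_x)\le\epsilon\quad\text{for all }I\in\mathcal I\text{ and }\mu_I\text{-almost every }x.\tag{1}$$

Let $\mathcal G_I$ be $\mathcal G$ with the arrows into $I$ deleted. Among the ancestors of $V\notin I$ in $\mathcal G_I$, let $T_I(V)$ be those in $I$ and let $S_I(V)$ be those in $\mathbf U$.

**Definition 3.3.** The pair $(\mathcal G,\mathcal I)$ is *nested* if, for all $I\in\mathcal I$ and $V,W\in\mathbf V\setminus I$,
$$S_I(V)\cap S_I(W)\ne\emptyset\quad\Longrightarrow\quad T_I(V)\subseteq T_I(W)\ \text{ or }\ T_I(W)\subseteq T_I(V).$$

This condition excludes the pattern of Example 1. Our main result says that there is no other obstruction.

**Theorem 3.4.** *With Lebesgue reference measures, $(\mathcal G,\mathcal I)$ has the uniform causal approximation property if and only if it is nested. More precisely:*

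*(a) If it is nested, there is a constant $\alpha$, depending only on $\mathcal G$ and $D$, with the following property. For all reference measures, every SCM and every $\epsilon\in(0,1)$, some $d$-state model with $d\le(2/\epsilon)^\alpha$ satisfies (1).*

*(b) If it is not nested, there are $I\in\mathcal I$ and an SCM with real-analytic mechanisms with the following property. Every SCM with diagram $\mathcal G$ whose exogenous variables take $K<\infty$ joint values has $\mathcal W(P_x,\widehat P_x)>1/100$ on a set of values $x$ of Lebesgue measure at least $2^{-72K}$.*

**Example 2.** The following pairs are nested.

- Any diagram, if one possibly vector-valued node is intervened on at a time. This covers the instrumental variable and front-door diagrams.
- Any diagram in which each observed node is a parent of all later ones, with arbitrary confounding and $\mathcal I=2^{\mathbf V}$.
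- The diagram $X\to Y\leftarrow U\to W\leftarrow U'\to Y'\leftarrow X'$, with $U,U'$ exogenous, private noises added, and $\mathcal I=2^{\{X,X'\}}$. ∎

The last case shows the difficulty in part (a). The variable $W$ is an arbitrary function of $(U,U')$ and must be discretized without knowing the treatments. The treatments then test it against arbitrary functions of $U$ and of $U'$. This is the setting of the weak regularity lemma of Frieze and Kannan (1999).

For general diagrams, we repeatedly replace a function of several exogenous variables by a random function of a few bits, each depending on fewer variables. This descent resembles hypergraph regularity (Gowers, 2007). Each step uses the simulation technique of Trevisan et al. (2009), Vadhan and Zheng (2013), and Jetchev and Pietrzak (2014). The new point is that, in a nested diagram, the steps can be arranged so that no node uses a treatment or a source of randomness that it cannot see. At the end, an intervention matters only through a label of polynomial length. Newman's (1991) sampling argument then applies.

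When only a temporal order is known, the exponent can be determined.

**Theorem 3.5.** *Suppose each observed node is a parent of all later ones, $m=1$, and $\mathcal I=2^{\mathbf V}$. For $\epsilon\in(0,1)$, every SCM has a $d$-state model satisfying (1) with $d=\lceil2D/\epsilon\rceil^D$. For some SCM, the observational distribution alone requires at least $\frac12(4\epsilon)^{-D}$ states.*

The words "almost every" in (1) cannot be dropped in general.

**Example 3.** Take $W\to Y\leftarrow X$ with private noises only and $\mathcal I=2^{\{W,X\}}$. This pair is nested. Let $W$ be uniform, and let $x\mapsto A_x$ be a Borel enumeration of the finite subsets of $(0,1)$. Set $Y=3/4$ if $W\in A_X$ and $Y=1/4$ otherwise. In a finite-state model, the range of $W$ is some $A_x$. Then $\widehat P_x(Y)$ is a mixture of the distributions $\widehat P_{w,x}(Y)$ with $w\in A_x$. The true mean is $1/4$ under $\mathrm{do}(x)$ and $3/4$ under each such $\mathrm{do}(w,x)$. So one of these interventions has error at least $1/4$. ∎

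## 4 Generative Modeling with Simple and Continuous Functions

### 4.1 Approximation in Every Diagram

The mechanisms in Theorem 3.4(a) are only Borel. Allowing a small exceptional set of interventions gives more regular mechanisms and removes the graphical condition. Call a mechanism *simple* if it is constant on each element of a product of finite Borel partitions of its parents' domains.

**Theorem 4.1.** *Take any diagram, any SCM, an integer $p\ge1$ and $\epsilon,\delta\in(0,1)$. Put*
$$d=\left\lceil\frac{2m}{\epsilon^2}\Big(2(4/\epsilon)^{pD}+\ln\frac2\delta\Big)\right\rceil.$$
*There is a $d$-state model with simple mechanisms, and one with continuous mechanisms, with the following property. For all $I_1,\dots,I_p\subseteq\mathbf V$, the joint distribution of $(\mathbf V_{x_1},\dots,\mathbf V_{x_p})$ is reproduced within $\epsilon$ in $\mathcal W$, outside a set of $(x_1,\dots,x_p)$ of $\mu_{I_1}\otimes\dots\otimes\mu_{I_p}$-measure at most $\delta$.*

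*For $p=1$ and targets in a nested family, one may instead take the $d$ of Theorem 3.4(a), which does not depend on $\delta$.*

In particular, the integrated error is at most $\epsilon+\delta$. If the pair is not nested and $\epsilon\le1/100$, Theorem 3.4(b) forces $d^m\ge\frac1{72}\log_2(1/\delta)$ for Lebesgue measure. So at such a fixed accuracy, the number of states needed as $\delta\to0$ is bounded for nested pairs and is $(\log(1/\delta))^{\Theta(1)}$ for all others.

### 4.2 Conditional Treatment Effects

The bandit diagram is the diagram of Theorem 3.5 on $Z\in\mathbb R^l$, $X\in\mathbb R^n$ and $Y\in\mathbb R$, in this order. Zhang, Chen and Bareinboim (2026) study the conditional effect $\theta(x,z)=\mathbb E_x[Y\mid z]$, assumed Lebesgue-integrable. We read their observational condition as weak approximation, as their discussion does. Their conditional effect is not determined off a finite set when $Z$ has finite range. We therefore compare with their causal generative models, in which $Z$ is drawn from a distribution. In the next statement, $\theta$, $h_u$ and the integral are on the original real scale.

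**Corollary 4.2.** *Take an SCM for the bandit diagram with an integrable Borel version $\theta$ of the conditional effect. Let $\epsilon\in(0,1)$ and $d=\lceil2D/\epsilon\rceil^D$. Consider models*
$$U\sim\mathrm{Unif}[d],\qquad Z\sim P(Z)\text{ independently},\qquad X\gets g_U(Z),\qquad Y\gets h_U(X,Z),$$
*whose conditional effect is $\widehat\theta=\frac1d\sum_uh_u$. Each of the following can be achieved with the observational distribution reproduced within $2\epsilon$.*

*(i) The $h_u$ are Borel. For almost every $x$, we have $\widehat\theta(x,\cdot)=\theta(x,\cdot)$, and $\mathcal W(P_x(Y\mid z),\widehat P_x(Y\mid z))\le2\epsilon$ for $P(Z)$-almost every $z$.*

*(ii) The $h_u$ are continuous and $\int|\theta-\widehat\theta|\,dx\,dz<\delta$, for any prescribed $\delta>0$.*

Part (ii) recovers their density theorem for generative models, with a number of states that depends on neither the SCM nor $\delta$.

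## 5 Conclusions

Whether finitely many latent states can serve almost all continuous interventions at once is decided by a graphical condition. When they can, polynomially many are enough. We determine the optimal exponent only in the setting of Theorem 3.5, and the general exponent from our proof is very large. The results concern representation. They give no estimation guarantee, and the constructed mechanisms need not inherit Lipschitz bounds from the true ones.

## References

- A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.
- J. Chen, K. Ruan and J. Zhang. A causal bootstrap for diverse image generation under unobserved confounding. arXiv:2606.21806, 2026.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
- T. Fritz. Beyond Bell's theorem II: scenarios with arbitrary causal structure. *Comm. Math. Phys.* 341, 2016.
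- W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Ann. of Math.* 166, 2007.
- D. Jetchev and K. Pietrzak. How to fake auxiliary input. *TCC*, 2014.
- O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39, 1991.
- D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* 18, 2018.
- L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139, 2009.
- J. Tan, J. Blanchet and V. Syrgkanis. Consistency of neural causal partial identification. arXiv:2405.15673, 2024.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
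- Y. Uchibori, A. Zheng, A. Anshu and J. Sikora. Randomness compression in communication networks. arXiv:2603.13197, 2026.
- S. Vadhan and C. J. Zheng. A uniform min-max theorem with applications in cryptography. *CRYPTO*, 2013.
- J. Zhang, J. Chen and E. Bareinboim. Causal Gaussian processes for robust treatment effect evaluation with unobserved confounding. arXiv:2606.21809, 2026.
- J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## Appendix A. Proofs

We first reduce the construction of a model to the construction of response tables. We then compress interventions into short labels, and finally prove the theorems.

Let $k\ge2$ be a power of two. Divide every observed domain into half-open cubes of side $1/k$, called *cells*. Write $\langle v\rangle$ for the cell of $v$, and put $q=k^D$. Coupling the cells optimally gives, for random vectors $A$ and $B$,
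$$\mathcal W(\mathrm{Law}\,A,\mathrm{Law}\,B)\le1/k+\mathrm{TV}(\mathrm{Law}\langle A\rangle,\mathrm{Law}\langle B\rangle).\tag{2}$$

We also use a sampling bound. Draw $d$ independent copies of each of $m$ independent variables with joint law $P$. Let $\widehat P$ be the product of the $m$ empirical measures. For an event $O$, the quantity $\widehat P(O)$ has mean $P(O)$, and changing one of the $md$ draws changes it by at most $1/d$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big(\widehat P(O)-P(O)>\gamma\big)\le e^{-2\gamma^2d/m}.\tag{3}$$

### Realizing Response Tables

The first two propositions do not assume nestedness.

**Proposition A.1 (Locality).** *If $V\notin I$ and $T_I(V)\subseteq J\subseteq I$, then $T_J(V)=T_I(V)$ and $S_J(V)=S_I(V)$. Also $V_x=V_{x_J}$ for every value $x$ of $I$.*

*Proof.* Let $A$ consist of $V$ and its ancestors in $\mathcal G_I$. Since $A\cap I=A\cap J$, every node of $A$ has the same parents and the same equation under both interventions. ∎

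A *view* is a pair $(V,T)$ with $T\in\mathcal I$, $V\notin T$ and $T_T(V)=T$. By Proposition A.1, $(V,T_I(V))$ is a view whenever $I\in\mathcal I$ and $V\notin I$.

A *table system with $d$ states* assigns to each view a Borel function $\phi_{V,T}(t,s)$ with values in the cells of $V$. Here $t$ is a value of $T$ and $s\in[d]^{\mathbf U}$. The function may depend on $s$ only through $s_{S_T(V)}$.

**Proposition A.2 (Realization).** *Fix a table system with $d$ states.*

*(i) There is a $d$-state model such that, for all $I\in\mathcal I$ and $\mu_I$-almost every $x$,*
$$\langle\widehat V_x(s)\rangle=\phi_{V,T_I(V)}(x_{T_I(V)},s)\quad\text{for all }V\notin I\text{ and all }s.\tag{4}$$
*The mechanism of $V$ takes values in a $\mu_V$-null Borel set $C_V$.*

*(ii) For any $\delta>0$, there is a $d$-state model with simple mechanisms for which (4) holds, for each $I$, outside a set of $\mu_I$-measure at most $\delta$. Any of these mechanisms may instead be taken continuous, with range in a compact subset of the open cube.*

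*Proof.* We extend a device of Zhang, Chen and Bareinboim (2026), who place the natural values of the treatment in a null set. Here these values also carry information to descendants.

(i) A *message* is an assignment of values to some of the nodes, with exogenous values in $[d]$. Messages form a standard Borel space $M$. For each cell of $V$, take a Borel isomorphism from $M\times(0,1)$ onto the cell. The images of the slices $M\times\{a\}$ are uncountably many disjoint Borel sets, so one of them is $\mu_V$-null. Use that slice to encode messages in the cell. Let $C_V$ be the union of the chosen images over all cells.

The mechanism of $V$ reads each observed parent $W$ as follows. If the value $w$ lies in $C_W$, it decodes the message. Otherwise it forms the message "$W=w$". It then merges these messages with the values of its exogenous parents. If the result is a consistent assignment to $T\cup S_T(V)$ for a view $(V,T)$, it outputs the code of this assignment in the cell prescribed by $\phi_{V,T}$. Otherwise it outputs a fixed point of $C_V$.

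For almost every $x$, we have $x_W\notin C_W$ for all $W\in I$. The ancestors of $V\notin I$ in $\mathcal G_I$ are its parents and the ancestors of its non-intervened parents. By induction in topological order, $V$ therefore assembles the message $(x_{T_I(V)},s_{S_I(V)})$. This gives (4).

(ii) Each map $t\mapsto\phi_{V,T}(t,\cdot)$ is Borel with finite range. Finite unions of dyadic cubes form an algebra generating the Borel sets. Hence, outside a set of arbitrarily small $\mu_T$-measure, each of these maps agrees with one that is constant on the cubes of a common fine dyadic grid.

Use these modified tables, and let messages record grid cubes in place of values. There are now finitely many messages, so $C_V$ can be a finite set containing no atom of $\mu_V$. The mechanisms are simple: the domain of $W$ is partitioned into the points of $C_W$ and the grid cubes with $C_W$ removed.

For continuity, shrink each punctured cube to a compact subset of nearly the same measure. For each exogenous value, a mechanism is locally constant on the resulting compact set of parent values. Extend it coordinatewise by Tietze's theorem, keeping the same bounds. Nothing changes for interventions with values in the compact subsets. The finitely many exceptional sets can be chosen with total measure at most $\delta$. ∎

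### Ordering the Treatments

**Proposition A.3 (Chains).** *Suppose $(\mathcal G,\mathcal I)$ is nested. For $I\in\mathcal I$ and $S\subseteq\mathbf U$ there are families $\Gamma_S(I)$ of subsets of $I$, with $\Gamma_\emptyset(I)=2^I$, such that:*

1. *For $S\ne\emptyset$, the family $\Gamma_S(I)$ is a chain containing $I$. If $T\in\Gamma_S(I)$, then $\Gamma_S(T)=\{T'\in\Gamma_S(I):T'\subseteq T\}$.*
2. *If $R\subseteq S$, then $\Gamma_S(I)\subseteq\Gamma_R(I)$.*
3. *If $V\notin I$, then $T_I(V)\in\Gamma_{S_I(V)}(I)$.*

*Proof.* Fix $U\in\mathbf U$. By nestedness,
$$\Delta_U(I)=\{T_I(V):V\notin I,\ U\in S_I(V)\}$$
is a chain. If it has no member other than $I$, put $\Gamma_U(I)=\{I\}$. Otherwise let $J$ be its largest member other than $I$, and define recursively $\Gamma_U(I)=\{I\}\cup\Gamma_U(J)$. Property 1 holds for $\Gamma_U$ by construction.

Every member of $\Delta_U(I)$ other than $I$ is contained in $J$, so it belongs to $\Delta_U(J)$ by Proposition A.1. Induction on $|I|$ gives $\Delta_U(I)\subseteq\Gamma_U(I)$.

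For $S\ne\emptyset$, put $\Gamma_S(I)=\bigcap_{U\in S}\Gamma_U(I)$. Property 1 passes to intersections, and property 2 is immediate. Property 3 holds because $T_I(V)\in\Delta_U(I)$ for each $U\in S_I(V)$. ∎

### Compressing Interventions into Labels

The next statement is the multiplicative-weights form of the simulation lemmas cited in Section 3. We include the proof because we need measurability in a parameter.

**Proposition A.4 (Simulation).** *Let $\xi$ be a random variable. Let $F(t,\xi)$ be a Borel function whose values are bit strings of a fixed length at most $\ell$, where $\ell\ge1$. Let $\Psi$ be a countable family of Borel tests $\psi(a,t,\xi)\in[0,1]$ that contains the zero test. For $\eta>0$ and an integer $r\ge\ell/\eta^2$, one can select $\psi_1,\dots,\psi_r\in\Psi$, as Borel functions of $t$, so that the distribution*
$$\kappa(a\mid t,\xi)\propto\exp\Big(4\eta\sum_{j=1}^r\psi_j(a,t,\xi)\Big)$$
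*satisfies, for every $t$ and every $\psi\in\Psi$,*
$$\mathbb E\Big[\psi(F,t,\xi)-\sum_a\kappa(a\mid t,\xi)\,\psi(a,t,\xi)\Big]\le\eta.\tag{5}$$

*Proof.* Fix $t$ and start with $\kappa$ uniform. While (5) fails, select the first violating test $\psi$ in a fixed enumeration, multiply $\kappa$ by $e^{4\eta\psi}$, and normalize. The loss $\mathbb E[-\ln\kappa(F\mid t,\xi)]$ is nonnegative and initially at most $\ell\ln2$. Hoeffding's lemma gives
$$\ln\sum_a\kappa(a)e^{4\eta\psi(a)}\le4\eta\sum_a\kappa(a)\psi(a)+2\eta^2.$$
So each update lowers the loss by at least $4\eta^2-2\eta^2$, and there are fewer than $r$ updates. Fill the remaining places with the zero test. At each stage the left side of (5) is Borel in $t$, so the selections are Borel. ∎

The following proposition is the main step. Put
$$N=|\mathcal I|(2^m-1),\qquad \ell_0=\lceil\eta^{-2}\rceil+2^{|\mathbf V|}q,\qquad L=\ell_0^{\,4^N}.$$

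**Proposition A.5 (Short Labels).** *Suppose $(\mathcal G,\mathcal I)$ is nested. For every SCM and $\eta>0$ there exist:*

- *Borel labels $\lambda_T(t)$ for $T\in\mathcal I$, which are bit strings of fixed lengths summing to at most $L$;*
- *independent variables $\xi_U$ for $U\in\mathbf U$;*
- *for each view, a cell-valued Borel function $\widetilde\phi_{V,T}$ of $(\lambda_{T'}(t_{T'}))_{T'\subseteq T}$ and $(\xi_U)_{U\in S_T(V)}$.*

*For every $I\in\mathcal I$ and every value $x$ of $I$, the law of $(\widetilde\phi_{V,T_I(V)})_{V\notin I}$, with labels evaluated at $x$, is within $N\eta$ of the law of $\langle\mathbf V_x\rangle$ in total variation.*

*Proof.* **Blocks.** A *block* is a pair $(T,S)$ with $T\in\mathcal I$ and $S\subseteq\mathbf U$. It stores a finite list of *bits*. Each bit is a Borel $\{0,1\}$-valued function of a value $t$ of $T$ and of $u_S$. The block is *active in $I$* if $T\in\Gamma_S(I)$. In that case $T\subseteq I$, so its bits can be evaluated at any value $x$ of $I$.

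Initially, for each view $(V,T)$, store the binary name of $\langle V_t(u)\rangle$ in the block $(T,S_T(V))$. This uses at most $2^{|\mathbf V|}\log_2q\le\ell_0$ bits in total. Since $k$ is a power of two, every string of the right length names a cell.

The *inputs* of a block $(T,S)$ with $S\ne\emptyset$ are the blocks
$$(T',S)\ \text{ with }T'\in\Gamma_S(T)\setminus\{T\},\qquad\text{and}\qquad(T,R)\ \text{ with }R\subsetneq S.$$
By properties 1 and 2 of Proposition A.3, the inputs of a block active in $I$ are active in $I$. List the blocks with $S\ne\emptyset$ as $b_1,\dots,b_N$ by decreasing $|S|$, breaking ties by decreasing $|T|$. Every input of $b_i$ either comes later in the list or has empty second component.

**Decoders.** Step $i$ will remove $b_i$ and append some bits to its inputs. It will also define a kernel $\kappa_i$ that draws values for the bits of $b_i$, given values for the bits of its inputs.

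For each $I$, we define a *decoder* $\Lambda_i^I$. It maps values of the bits remaining after step $i$ to a distribution on the joint cells of $\mathbf V\setminus I$.

- The decoder $\Lambda_0^I$ reads off the cells stored for the views $(V,T_I(V))$. Their blocks are active by Proposition A.1 and property 3.
- For $i\ge1$, the decoder $\Lambda_i^I$ first draws the bits of $b_i$ from $\kappa_i$ if $b_i$ is active in $I$. In either case it then applies $\Lambda_{i-1}^I$.

By induction, $\Lambda^I_i$ reads only blocks active in $I$. It has no other access to $x$ or $u$.

Let $Q_i^x$ be the output law of $\Lambda_i^I$ when the remaining active bits are evaluated at $(x,\mathbf U)$. Then $Q_0^x$ is the law of $\langle\mathbf V_x\rangle$. We will ensure that
$$\mathrm{TV}(Q_{i-1}^x,Q_i^x)\le\eta\quad\text{for all }I\text{ and }x,\tag{6}$$
and that at most $\ell_i=\ell_{i-1}^4$ bits are stored after step $i$.

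**Construction of step $i$.** Let $b_i=(T,S)$ and $\ell=\ell_{i-1}$. Among the bits present before this step, let

- $F$ be those in $b_i$;
- $F'$ be those in the inputs of the form $(T',S)$;
- $H$ be those in all blocks $(T'',S'')$ with $S''\ne S$.

Both $F$ and $F'$ are functions of $(t,u_S)$.

Suppose $b_i$ is active in $I$. Any other remaining block $(T'',S)$ active in $I$ has $|T''|\le|T|$, and both $T''$ and $T$ lie in the chain $\Gamma_S(I)$. Hence $T''\subsetneq T$, and this block is an input of $b_i$ by property 1. So $F,F',H$ contain every bit read by $\Lambda_{i-1}^I$. We may therefore write $\Lambda_{i-1}^I(O\mid F,F',H)$ for the probability it assigns to a set $O$ of joint cells.

For a bit of $H$ stored in $(T'',S'')$, call $R=S\cap S''$ its *trace*. Since $|S''|\le|S|$ and $S''\ne S$, the trace is a proper subset of $S$. A *surrogate* is a Borel function $g(u_S)$ with one binary coordinate for each bit of $H$, where a coordinate with trace $R$ depends only on $u_R$. The exogenous spaces are countably generated, so some countable family of surrogates is dense for convergence in probability.

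Consider the tests
$$\psi(a,t,u_S)=\Lambda_{i-1}^I\big(O\mid a,\ F'(t,u_S),\ g(u_S)\big).\tag{7}$$
Here $I$ ranges over the targets in which $b_i$ is active, $O$ over sets of joint cells, and $g$ over the countable family. Taking $I=T$ and $O=\emptyset$ gives the zero test.

Apply Proposition A.4 with $\xi=\mathbf U_S$ and $r=\ell^2\ge\ell/\eta^2$. It selects triples $(I_j,O_j,g_j)$ for $j\le r$, depending on $t$ in a Borel way. By density and boundedness, (5) holds for the tests (7) with *every* surrogate $g$.

For each $j$, append the name of $(I_j,O_j)$ to the block $(T,\emptyset)$. This takes $|\mathbf V|+q\le\ell$ bits. Append each coordinate of $g_j$, viewed as a function of $(t,u_R)$, to the block $(T,R)$, where $R$ is its trace. Define
$$\kappa_i(a\mid\text{input bits})\propto\exp\Big(4\eta\sum_{j=1}^r\Lambda_{i-1}^{I_j}(O_j\mid a,F',g_j)\Big).$$
The right side involves only the values of bits stored in inputs of $b_i$. It defines $\kappa_i$ for all values of these bits, if we let a string that names no admissible pair contribute zero. When the input bits are evaluated at $(t,u_S)$, this is the kernel of Proposition A.4. The number of stored bits is now at most $\ell+2r\ell\le\ell^4$.

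**Error of step $i$.** Fix $I$ and $x$. If $b_i$ is not active in $I$, then $Q_i^x=Q_{i-1}^x$. Otherwise put $t=x_T$ and condition on the exogenous variables outside $S$. By independence, this leaves the law of $\mathbf U_S$ unchanged.

After conditioning, each active bit of $H$ is a function of $u_R$ alone, where $R$ is its trace. Set the inactive bits, which are never read, to zero. Then $H$ is a surrogate. For the corresponding test (7), the left side of (5) is exactly the conditional version of $Q_{i-1}^x(O)-Q_i^x(O)$. Averaging over the conditioning and maximizing over $O$ proves (6).

**The final simulator.** After step $N$, only the blocks $(T,\emptyset)$ remain. Their bits are functions of $t$ alone, and they form the labels $\lambda_T(t)$. Their total length is at most $\ell_N=L$.

The decoder $\Lambda_N^I$ draws the bits of the active blocks in the order $b_N,\dots,b_1$. Realize the draw for each block as a Borel function of its inputs and of its own independent uniform seed. Assign the seed of $(T,S)$ to one fixed member of $S$, and let $\xi_U$ collect the seeds assigned to $U$.

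By induction along this order, the values drawn for $(T,S)$ are a function of the labels $\lambda_{T'}$ with $T'\subseteq T$ and of $(\xi_U)_{U\in S}$. Neither the inputs nor the kernels depend on $I$. So this function is the same for every $I$ in which the block is active.

Let $\widetilde\phi_{V,T}$ be the cell drawn for the view $(V,T)$ in the block $(T,S_T(V))$. Then $(\widetilde\phi_{V,T_I(V)})_{V\notin I}$ has law $Q_N^x$. Summing (6) over $i$ finishes the proof. ∎

### Constructing Finite-State Models

**Proof of Theorem 3.4(a).** Choose $k\in[3/\epsilon,6/\epsilon)$, $\eta=\epsilon/(3N)$ and $\gamma=\epsilon/3$, and apply Proposition A.5. Put $d=\lceil mL/\gamma^2\rceil$ and draw $d$ copies of each $\xi_U$.

A target $I$, a choice of values for all labels, and a set $O$ of joint cells determine the event $\{(\widetilde\phi_{V,T_I(V)})_{V\notin I}\in O\}$. There are at most $2^{|\mathbf V|+L+q}\le2^{2L}$ such events. By (3), the probability that some empirical probability exceeds its true value by more than $\gamma$ is at most $2^{2L}e^{-2L}<1$. Fix a sample for which this does not happen.

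Define $\phi_{V,T}(t,s)$ by evaluating $\widetilde\phi_{V,T}$ at the labels of $t$ and at the $s_U$-th copy of each $\xi_U$. This is a table system with $d$ states. For uniform $s$ and every $I$ and $x$, its joint law is within $N\eta+\gamma$ of the law of $\langle\mathbf V_x\rangle$ in total variation. Proposition A.2(i) and (2) give (1), since $1/k+N\eta+\gamma\le\epsilon$.

Finally, $N\le2^{|\mathbf V|+m}$ and $\ell_0\le9N^2\epsilon^{-2}+1+2^{|\mathbf V|}(6/\epsilon)^D$. So $d\le(2/\epsilon)^\alpha$ for some $\alpha$ depending only on $\mathcal G$ and $D$. ∎

**Proof of Theorem 3.4(b).** We first embed Example 1. Since the pair is not nested, there are $I\in\mathcal I$, nodes $V,W\notin I$, and
$$U\in S_I(V)\cap S_I(W),\qquad X\in T_I(V)\setminus T_I(W),\qquad X'\in T_I(W)\setminus T_I(V).$$
Work in $\mathcal G_I$. Among $V$ and its ancestors, let $Y$ be the first common descendant of $X$ and $U$ in a topological order. Choose directed paths from $X$ and from $U$ to $Y$. By minimality, they meet only at $Y$. Define $Y'$ and two paths into it in the same way from $W$, $X'$ and $U$.

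The node $X$ is not an ancestor of $W$, and $X'$ is not an ancestor of $V$. So the path from $X$ avoids both paths into $Y'$, and the path from $X'$ avoids both paths into $Y$.

Let $U$ be uniform on $(0,1)$. Each interior node of these paths copies into its first coordinate the first coordinate of a predecessor on a path. Only the two paths from $U$ can share interior nodes, and both carry $U$. Give the first coordinates of $Y$ and $Y'$ the mechanisms of Example 1. Set all other observed coordinates to $1/2$. All mechanisms are analytic.

From now on, $x,x',Y,Y'$ denote first coordinates. Put
$$c(x,x')=\mathbb E\big[(Y-\tfrac12)(Y'-\tfrac12)\big]=\tfrac1{16}\int_0^1\cos(2\pi u/x)\cos(2\pi u/x')\,du.$$
Let $\beta=2^{-8}$, $n=2^{8K}+1$, and $J_j=\{x:j<1/x<j+\beta\}$ for $j\in[n]$. Each $J_j$ has length at least $\beta/(2n^2)$. For $x\in J_i$ and $x'\in J_j$,
$$\big|c(x,x')-\tfrac1{32}\mathbf 1\{i=j\}\big|\le4\pi\beta/16\le\beta.$$

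Take a model with $K$ joint exogenous values. Call a value of $I$ *bad* if its error exceeds $1/100$. Suppose the bad set has measure less than $2^{-72K}$, and note that $2^{-72K}\le\beta^2/(4n^6)$.

Draw $x_j,x_j'\in J_j$ independently and uniformly for each $j$. Draw all other coordinates of the intervention once, uniformly. Each of the $n^2$ interventions using a pair $(x_i,x_j')$ has density at most $4n^4/\beta^2$. By a union bound, there is a draw for which none of them is bad. Fix such a draw.

In the finite-state model, $Y$ does not depend on the value of $X'$. So its values at $x_i$ over the $K$ states form a vector in $(0,1)^K$. Since $n>\beta^{-K}$, two indices $i\ne j$ give vectors within $\beta$ in the maximum norm. The model's version $\widehat c$ of $c$ therefore satisfies $|\widehat c(x_j,x_j')-\widehat c(x_i,x_j')|\le\beta/2$.

The function $(y-\frac12)(y'-\frac12)$ is 1-Lipschitz in the maximum norm, so $|c-\widehat c|\le1/100$ at both pairs. Hence
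$$\tfrac1{32}-2\beta\le c(x_j,x_j')-c(x_i,x_j')\le\tfrac2{100}+\tfrac\beta2.$$
The left side exceeds $0.023$ and the right side is below $0.022$, a contradiction. ∎

**Proof of Theorem 3.5.** Here $T_I(V)$ is the set of intervened nodes preceding $V$. Put $\nu=\lceil2D/\epsilon\rceil$. Number the scalar coordinates in causal order, and adjoin independent uniform variables $\omega_1,\dots,\omega_D$.

Fix $I$ and $x$. For the non-intervened coordinates $A_j$ of $\mathbf V_x$, in increasing order, we define digits $\sigma_j\in[\nu]$. Let $G$ be the distribution function of $A_j$ given the earlier digits. Let $G^{-1}$ be its quantile function, with $G^{-1}(0)=0$. Put
$$\rho_j=G(A_j-)+\omega_j\big(G(A_j)-G(A_j-)\big),\qquad\sigma_j=\lceil\nu\rho_j\rceil,\qquad\widehat A_j=G^{-1}\Big(\frac{\sigma_j-1/2}{\nu}\Big).$$
Given the earlier digits, $\rho_j$ is uniform and $A_j=G^{-1}(\rho_j)$ almost surely. This is the distributional transform (Rüschendorf, 2009). So the digits are independent and uniform. By monotonicity,
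$$\mathbb E|A_j-\widehat A_j|\le\mathbb E\,\frac1\nu\sum_{i=1}^\nu\Big(G^{-1}\big(\tfrac i\nu\big)-G^{-1}\big(\tfrac{i-1}\nu\big)\Big)\le\frac1\nu.$$

By induction, $\widehat A_j$ is a Borel function of the digits up to $j$ and of the part of the intervention preceding $j$. The cells of these variables thus form a table system with state space $[\nu]^D$, in which digits of intervened coordinates are ignored. Apply Proposition A.2(i) with $k\ge2/\epsilon$. The error is at most $D/\nu+1/k\le\epsilon$.

For the lower bound, let $\mathbf V$ be uniform on $(0,1)^D$. Suppose a law with $d$ atoms is within $\epsilon$ of it. By Markov's inequality, the balls of radius $2\epsilon$ around the atoms cover at least half of the cube. Thus $d(4\epsilon)^D\ge1/2$. ∎

**Proof of Theorem 4.1.** Take $\mathcal I=2^{\mathbf V}$, $k\in[2/\epsilon,4/\epsilon)$ and $\gamma=\epsilon/2$. Draw $d$ copies of each true exogenous variable. Let $\phi_{V,T}(t,s)$ be the cell of the true potential outcome $V_t$ at the copies indexed by $s$.

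Fix $p$ interventions. By (3), their joint cell law has total variation error above $\gamma$ with probability at most $2^{q^p}e^{-2\gamma^2d/m}$. Sum the measures of the failure sets over all tuples $(I_1,\dots,I_p)$. By Fubini's theorem and $p|\mathbf V|\le q^p$, this sum has expectation at most
$$2^{p|\mathbf V|+q^p}e^{-2\gamma^2d/m}\le\delta/2.$$
Fix a sample for which the sum is at most $\delta/2$, and apply Proposition A.2(ii) with $\delta/(2p)$. Identity (4) holds state by state, so it also gives the joint cell law across interventions. Inequality (2) proves the first claim.

For the second claim, apply Proposition A.2(ii) to the table system from the proof of Theorem 3.4(a). ∎

**Proof of Corollary 4.2.** Every probability kernel into a standard Borel space is the law of a Borel function of its argument and a uniform variable (Kallenberg, 2002, Lemma 3.22). So the conditional law of the true exogenous variable given $Z=z$ is the law of some $\varphi(z,U')$ with $U'$ uniform. Substitute $\varphi(Z,U')$ into the mechanisms of $X$ and $Y$, and give $Z$ any mechanism. In this new SCM, $\mathrm{do}(z)$ and $\mathrm{do}(z,x)$ produce versions of $P(X,Y\mid z)$ and $P_x(Y\mid z)$.

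Take its table system from the proof of Theorem 3.5. Let $\mu_X$ be Lebesgue measure on the cube and let $\mu_Z=P(Z)$. After realizing the tables, supply $Z\sim P(Z)$ independently of the latent state. Write $\bar h=\frac1d\sum_uh_u$ on the real scale.

(i) Realize the tables by Proposition A.2(i). The conditional laws are within $\epsilon$ almost everywhere, and hence so is the observational law. Replace $h_1$ by
$$h_1+d\,\mathbf 1\{x\notin C_X\}\,(\theta-\bar h).$$
The natural treatment always lies in $C_X$, so the observational law is unchanged. Each conditional interventional law changes by at most $1/d\le\epsilon$ in total variation. The conditional effect now equals $\theta$ for all $x\notin C_X$.

(ii) Realize the tables by Proposition A.2(ii), with exceptional measure $\epsilon$, a simple mechanism for $X$ and a continuous one for $Y$. The observational error is at most $2\epsilon$. The natural treatment lies in a finite set $C_X$, and the $h_u$ are bounded and continuous.

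Choose a continuous, compactly supported $\widetilde\theta$ with $\int|\theta-\widetilde\theta|<\delta/2$. For $a>0$ put
$$\chi(x,z)=\big(1-a\,e^{|z|^2}\operatorname{dist}(x,C_X)\big)_+.$$
This function is continuous, equals one when $x\in C_X$, and has integral tending to zero as $a\to\infty$. Replace $h_1$ by $h_1+d(1-\chi)(\widetilde\theta-\bar h)$. The observational law is unchanged, and the conditional effect becomes $\widetilde\theta+\chi(\bar h-\widetilde\theta)$. Since $\bar h-\widetilde\theta$ is bounded, this is at $L_1$ distance less than $\delta$ from $\theta$ for large $a$. ∎
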